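# Supervised Contrastive Representation Learning: A Benign Landscape at Polynomially Small Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the unconstrained features model (UFM), the supervised contrastive (SC) loss is known to have no spurious local minima when the feature dimension $d$ exceeds the number of classes $k$ and the temperature $\tau$ is at least of order $1/\log k$. This requires exponentially many classes in $1/\tau$. We replace the exponential requirement by a polynomial one. If $d\ge k$ and each class has at least $5/\tau^3$ samples, then every second-order stationary point is a global minimizer and exhibits Neural-collapse, for any number of classes and any imbalance. A dimension of order $1/\tau^3$ can substitute for large classes. On a temperature range containing the previously known one, we also lower the dimension to $\max\{k-1,2\}$, and we show that $d=k-2$ admits spurious minima. These results concern norm-bounded embeddings. For embeddings confined to the sphere, we construct spurious minima with $d\ge 2k$.

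## I. Introduction

The SC loss [1] trains an encoder through pairwise comparisons: each sample should be more similar to the members of its own class than to the other samples. A temperature $\tau$ sets the sharpness of the comparison, and values near $0.1$ are typical.

Networks trained well past zero training error tend to map each class to a single point, a phenomenon called Neural-collapse (NC) [2]. The standard model for it is the UFM [3]–[5], in which the training embeddings are free variables. Even in this model the SC loss is non-convex. To explain why local search finds collapsed solutions, one must therefore understand all local minima, at the temperatures actually used.

### A. Related Works

**Neural-collapse.** For the regularized cross-entropy loss, the UFM has no spurious local minima when $d>k$ [6], and also when $d=k$ [7]. Yaras et al. [8] prove an analogue for unit-norm features when $1/\tau$ is at most about $2d$. They conjecture a benign landscape for the SC loss as well.

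**Supervised contrastive loss.** Graf et al. [5] identify the global minimizers for balanced data. Vock et al. [9] show that for $d\ge k$ the global minimizer is collapsed and unique up to rotation at every temperature. Nguyen et al. [10] obtain collapse, uniqueness and the rank bound $k-1$ for related population losses. These results describe global minimizers only.

The closest work is by Behnia and Thrampoulidis [11]. They prove that all local minima of the norm-bounded UFM are global if $d>k$ and

$$\tau>2\Big/\log\frac{n-1}{n_{\max}-1},\tag{1}$$

where $n$ is the sample size and $n_{\max}$ is the largest class size. They conjecture that (1) can be relaxed. Since $(n-1)/(n_{\max}-1)\le 2k-1$, condition (1) requires more than $2\cdot10^8$ classes at $\tau=0.1$.

### B. Contributions

Theorem 1 contains the landscape theorem of [11] and extends it to polynomially small temperatures. At $\tau=0.1$ it needs 5000 samples per class, the class size of CIFAR-10, for any $d\ge k\ge2$. Theorems 2 and 3 show that the landscape can fail to be benign when the dimension is lowered to $k-2$ or the ball is replaced by the sphere.

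Two ideas are borrowed. Testing stationarity by swapping two embeddings is from [11]. Certifying optimality through rank deficiency is from low-rank optimization [12], as used in [6], [11]. The new ingredient is a description, valid at every temperature, of a class that fails to collapse at a stationary point.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The standard basis vectors are $e_i$. Matrices carry the Frobenius inner product and norm.

## II. Problem Setup

There are $n$ samples with labels $y_i\in[k]$, where $k\ge2$. Class $c$ has $n_c\ge2$ samples, and $n_{\min}$, $n_{\max}$ are the extreme class sizes. For embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$, put $\beta=1/\tau$, $G=H^\top H$ and

$$Z_i=\sum_{\ell\ne i}e^{\beta G_{i\ell}},\qquad P_{ij}=\frac{e^{\beta G_{ij}}}{Z_i}\quad(j\ne i),\qquad P_{ii}=0.$$

Let $Q_{ij}=1/(n_c-1)$ if $i\ne j$ and $y_i=y_j=c$, and let $Q_{ij}=0$ otherwise. The SC loss is

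$$\mathcal L_{\rm SC}(H)=-\frac1n\sum_{i\ne j}Q_{ij}\log P_{ij}=\frac\beta nF(G),\qquad F(G)=\frac1\beta\sum_i\log Z_i-\langle Q,G\rangle .$$

### A. Unconstrained Features Model (UFM)

We study

$$\min_H\ \mathcal L_{\rm SC}(H)\quad\text{subject to}\quad\|h_i\|\le1,\ \ i\in[n].\tag{2}$$

After rescaling $H$ by $\sqrt\beta$, this is exactly the problem analyzed in [11].

**Definition 1 (NC property).** A class is *collapsed* if all its embeddings coincide, and *split* otherwise. NC holds if every class is collapsed.

### B. Practices in Contrastive Learning

As in [11], the loss is computed on the full batch, there is no projection head, and the usual constraint $\|h_i\|=1$ is relaxed to a ball. Theorem 3 returns to the unrelaxed constraint.

## III. Results

We first show that second-order stationary points are collapsed, and then that collapsed second-order stationary points are global minimizers.

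### A. NC Holds at Second-Order Stationary Points

Let $W=(P+P^\top)/2$. The gradient of $F$ on symmetric matrices is $W-Q$. A feasible $H$ is *stationary* if, for some $\lambda\in\mathbb R^n$,

$$HS=0,\qquad S:=W-Q+\operatorname{diag}(\lambda),\qquad\lambda_i\ge0,\qquad\lambda_i(1-\|h_i\|^2)=0.\tag{3}$$

For a direction $\Delta=[\delta_1,\dots,\delta_n]$, put $\dot G=H^\top\Delta+\Delta^\top H$. Half the second derivative of the Lagrangian $F+\sum_i\lambda_i(\|h_i\|^2-1)$ along $\Delta$ is

$$\mathcal B(\Delta)=\langle S,\Delta^\top\Delta\rangle+\frac\beta2\sum_i\operatorname{Var}_{j\sim P_i}(\dot G_{ij}),\tag{4}$$

where $P_i$ is row $i$ of $P$. A stationary point is *second-order stationary* if $\mathcal B(\Delta)\ge0$ whenever $\delta_i\perp h_i$ for all $i$. The active constraints have linearly independent gradients, so every local minimizer is second-order stationary [13, Theorems 12.1 and 12.5].

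We consider three alternative conditions:

- **(A)** $n_{\min}\ge5/\tau^3$ and $d\ge k$.
- **(B)** $d\ge10/\tau^3$ and $n-n_{\max}\ge125/\tau$.
- **(C)** $n-n_{\max}\ge e^{2/\tau-1}$.

Condition (1) implies (C), because it gives $e^{2/\tau}<1+(n-n_{\max})\le e\,(n-n_{\max})$. Condition (B) allows classes with as few as two samples.

**Lemma 1.** *Under any one of (A), (B), (C), NC holds at every second-order stationary point of (2). For every $\tau>0$, NC holds at every stationary point of (2) whose columns have unit norm.*

The proof is in Appendix A. We show that a split class must contain a repeated embedding inside the ball. Its stationarity equations can then hold only if some other class has a smaller normalizer $Z_i$. It follows that the class with the smallest normalizer is collapsed and lies inside the ball. Translating that class gives a direction of negative curvature.

**Remark 1.** The proof also covers the following condition, which may be added to the list in Lemma 1 and Theorem 1:

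- **(A′)** $d>1+1/\tau$, and $\rho=\frac\tau2\log(\tau(n-n_{\max}))$ is positive and satisfies $\rho^2\ge\max\{6(n_{\min}-1)^{-2/3},\,2/(\tau n_{\min})\}$.

For example, (A′) holds for 100 classes of 500 samples with $d=128$ and $\tau=0.1$.

### B. UFM: Landscape and Optimality Conditions

**Theorem 1 (UFM landscape at low temperature).** *Let $d\ge\max\{k-1,2\}$ and assume one of (A), (B), (C). Then:*

*(i) every second-order stationary point of (2), and hence every local minimizer, is a global minimizer;*

*(ii) all global minimizers satisfy NC, have unit-norm columns, and share the same Gram matrix.*

*Without (A)–(C), conclusion (i) still holds, for every $\tau>0$, at all points whose columns have unit norm.*

Thus, under these conditions, every non-optimal stationary point has a direction of negative curvature. Part (i) is the contribution. Part (ii) is included for completeness; compare [9]–[11].

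### C. Proof of the Landscape Theorem

**Convex relaxation.** Following [11], we compare (2) with the minimization of the convex function $F$ over

$$\mathcal G=\{G\succeq0:\ G_{ii}\le1\text{ for all }i\}.$$

**Lemma 2.** *Let $d\ge\max\{k-1,2\}$, and let $H$ be a second-order stationary point satisfying NC. Then $H^\top H$ minimizes $F$ over $\mathcal G$, and all columns of $H$ have unit norm.*

*Proof.* We first show that $S\succeq0$. If $\operatorname{rank}H<d$, take a unit vector $v$ with $H^\top v=0$. For $\Delta=vu^\top$ we have $\dot G=0$, so $u^\top Su\ge0$ for all $u$.

Suppose instead that $\operatorname{rank}H=d$. Write $H=ME^\top$, where $E\in\{0,1\}^{n\times k}$ is the class indicator matrix, and let $\bar S=E^\top SE$. Then $M\bar S=0$, and the off-diagonal entries of $\bar S$ are positive. Hence

$$1\le\operatorname{rank}\bar S\le k-d\le1.$$

So $k=d+1\ge3$ and $\bar S=\pm ss^\top$, where $s$ has no zero entry. Two entries of $s$ have the same sign, which forces $\bar S=ss^\top$.

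By (3), $\lambda$ is constant on each class. Thus $S$ preserves the space of class-constant vectors, and we have just shown that it is positive semidefinite there. On zero-sum vectors supported on one class, $S$ acts as the scalar $\lambda_i+Q_{ij}-P_{ij}$, with $i\ne j$ in that class. This scalar is positive, since row $i$ of $P$ is constant on the rest of the class and has positive mass outside it. Therefore $S\succeq0$.

For any $G'\in\mathcal G$, convexity and (3) now give

$$F(G')-F(G)\ge\langle W-Q,G'-G\rangle=\langle S,G'\rangle+\sum_i\lambda_i(1-G'_{ii})\ge0.$$

Finally, every row of $S\succeq0$ has a nonzero off-diagonal entry. So $\lambda_i=S_{ii}>0$, and $\|h_i\|=1$. ∎

**Proof of Theorem 1.** Lemmas 1 and 2 give everything except uniqueness. Let $G_1,G_2$ be the Gram matrices of two global minimizers. Both minimize $F$ over $\mathcal G$, so $F$ is constant on the segment between them. Its second derivative there is $\beta\sum_i\operatorname{Var}_{j\sim P_i}((G_1-G_2)_{ij})$. Hence each row of $G_1-G_2$ is constant off the diagonal. Diagonal and same-class entries equal $1$ in both matrices, so $G_1=G_2$. ∎

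### D. Spurious Solutions

The dimension $k-1$ in Theorem 1 cannot be lowered, however large the classes are.

**Theorem 2.** *Let $k\ge4$, $d=k-2$, $\tau<1/(2d)$ and $m\ge2$. For all sufficiently large $N$, problem (2) with class sizes $(N,\dots,N,m)$ has a local minimizer that is not global.*

On the sphere, the conjecture of [8] cannot hold without a restriction on the temperature, even for balanced data with $d>k$.

**Theorem 3.** *Suppose all class sizes are even and at least $4$. Let $d=n/2$ and $\tau\le2/(3d)$. Under the constraints $\|h_i\|=1$, the SC loss has a local minimizer whose loss exceeds that of a constant embedding.*

The proofs are in Appendices B and C.

## IV. Discussion

The norm-bounded UFM has a benign landscape down to temperatures of order $n_{\min}^{-1/3}$. We have not removed the temperature condition entirely, and we do not claim that the exponent $1/3$ is optimal. By Lemma 2 and Lemma 4 below, any remaining spurious minimizer with $d\ge\max\{k-1,2\}$ must have a split class with two identical embeddings strictly inside the ball. Whether such minimizers exist is open, as is the range of temperatures for which the sphere-constrained problem is benign.

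## Appendix A. Proof of Lemma 1

Throughout this appendix $H$ is stationary. Put

$$Z_{\min}=\min_iZ_i,\qquad p_i=\sum_{\ell:\,y_\ell\ne y_i}P_{i\ell}>0.$$

For $u,v>0$, let $\psi(u,v)=(u-v)\log(u/v)$. This function is jointly convex and homogeneous of degree one. The standard bounds on the logarithmic mean give

$$\psi(u,v)\ge4(\sqrt u-\sqrt v)^2\ge\frac{2(u-v)^2}{u+v}.\tag{5}$$

The swap argument of [11] uses only the signs of its terms. We keep their sizes.

**Lemma 3 (Swap inequality).** *For $i\ne j$ in the same class,*

$$\psi(P_{ij},P_{ji})+\sum_{\ell\ne i,j}\big[\psi(P_{i\ell},P_{j\ell})+\psi(P_{\ell i},P_{\ell j})\big]\le2\beta S_{ij}\|h_i-h_j\|^2.\tag{6}$$

*Proof.* Expand $(h_i-h_j)^\top HS(e_i-e_j)=0$. Since $Q_{i\ell}=Q_{j\ell}$ for $\ell\ne i,j$, we obtain

$$S_{ij}\|h_i-h_j\|^2=\lambda_i(G_{ii}-G_{ij})+\lambda_j(G_{jj}-G_{ij})+\sum_{\ell\ne i,j}(W_{i\ell}-W_{j\ell})(G_{i\ell}-G_{j\ell}).$$

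The two multiplier terms are nonnegative by (3). After multiplication by $2\beta$, the summand equals

$$\psi(P_{\ell i},P_{\ell j})+\psi(P_{i\ell},P_{j\ell})+(P_{i\ell}-P_{j\ell})\log(Z_i/Z_j).$$

The rows of $P$ sum to one and $Z_i/Z_j=P_{ji}/P_{ij}$. So the last terms sum to $\psi(P_{ij},P_{ji})$. ∎

**Notation for a split class.** Let $\mathcal C$ be a split class of size $N$, and let $q=1/(N-1)$. Choose $o\in\mathcal C$ minimizing $Z_i$ over $\mathcal C$. Put

$$x=h_o,\qquad t=\|x\|^2,\qquad X=\{i\in\mathcal C:h_i=x\},\qquad Y=\mathcal C\setminus X,$$

and let $a=|X|$, $b=|Y|$. For $j\in Y$, put

$$g_j=h_j-x,\qquad\alpha_j=x^\top g_j,\qquad\sigma_j=S_{oj},\qquad\Sigma=\sum_{j\in Y}\sigma_j.$$

Finally, let

$$\nu=q-e^{\beta t}/Z_o,\qquad\kappa=(a-1)\nu,\qquad\gamma=\log\frac q{q-\nu}.$$

Then $S_{ii'}=-\nu$ for distinct $i,i'\in X$, and $Z_o=(N-1)e^{\beta t+\gamma}$.

**Lemma 4 (Structure of a split class).**

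*(a) We have $a\ge2$, $\nu>0$ and $t<1$. For $j\in Y$, we have $\sigma_j>0$, $P_{oj}\ge q+\sigma_j$, $\alpha_j>0$ and $\|g_j\|^2<1-t$.*

*(b) $S_{jj'}\ge0$ for all $j,j'\in Y$, and $\kappa\ge p_o+2\Sigma$.*

*(c) $\gamma\le\beta q$ and $\kappa\le(a-1)\beta q^2\le\beta q$. Moreover,*

$$n-N\le\beta(1-t)e^{2\beta\sqrt t}.\tag{7}$$

*(d) If $N\ge6$, then $\alpha_j\le3q^{2/3}$ for all $j\in Y$.*

*Proof.* **(a)** By (6), $\sigma_j\ge0$. Since $Z_o\le Z_j$, we have $P_{oj}\ge W_{oj}=q+\sigma_j$. Summing row $o$ of $P$ gives

$$(a-1)\nu=p_o+\sum_{j\in Y}(P_{oj}-q)>0.$$

Hence $a\ge2$ and $\nu>0$. It follows that $\beta\alpha_j=\log(P_{oj}/(q-\nu))>0$, and

$$0<\|g_j\|^2=\|h_j\|^2-t-2\alpha_j<1-t.$$

For the pair $(o,j)$, the left side of (6) contains $\psi(q-\nu,P_{oj})>0$. So $\sigma_j>0$.

**(b)** Diagonal entries are nonnegative by (3). If $h_j\ne h_{j'}$, apply (6). It remains to treat $j\ne j'$ with $h_j=h_{j'}$, where $S_{jj'}=P_{jj'}-q$. If this were negative, then

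$$1<e^{\beta\|g_j\|^2}=\frac{P_{jj'}}{P_{jo}}\cdot\frac{q-\nu}{P_{oj}}<\frac q{P_{jo}}\le\frac{P_{oj}}{P_{jo}}.$$

Thus $P_{jo}<q$, and so $2\sigma_j<P_{oj}-P_{jo}$. Together these give $2\beta\sigma_j\|g_j\|^2<\psi(P_{oj},P_{jo})$, contradicting (6).

The off-diagonal entries of $S$ within $\mathcal C$ sum to $-\sum_{i\in\mathcal C}p_i$. Therefore

$$a\kappa=\sum_{i\in\mathcal C}p_i+2a\Sigma+\sum_{j\ne j'\in Y}S_{jj'},\tag{8}$$

where the last sum is over ordered pairs. Since $p_i=p_o$ on $X$, we get $\kappa\ge p_o+2\Sigma$.

**(c)** By (6) and the convexity of $\psi$,

$$\sum_{\ell\ne o,j}\psi(W_{o\ell},W_{j\ell})\le\beta(1-t)\sigma_j\qquad(j\in Y).\tag{9}$$

Keeping only $\ell\in X\setminus\{o\}$ gives $(a-1)(\sigma_j+\nu)\gamma\le\beta(1-t)\sigma_j$. Choose $j$ with the smallest $\sigma_j$. Then $(a-1)\nu=\kappa\ge b\sigma_j$, so $\gamma\le\beta q(1-t)$. Since $\nu\le q\gamma$,

$$p_o\le\kappa\le(a-1)\beta q^2(1-t)\le\beta q(1-t).$$

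For $\ell\notin\mathcal C$ we have $P_{o\ell}=P_{oj}e^{\beta x^\top(h_\ell-h_j)}\ge qe^{-2\beta\sqrt t}$. Summing over $\ell$ proves (7).

**(d)** Fix $j\in Y$. By (6), $(a-1)\psi(q-\nu,P_{oj})\le2\beta\sigma_j$. By (a), $\psi(q-\nu,P_{oj})\ge\sigma_j\beta\alpha_j$. So $\alpha_j\le2/(a-1)$, which settles the case $a-1\ge q^{-2/3}$.

Now let $a-1<q^{-2/3}$, and put $\pi=P_{oj}/q\ge1$. We estimate the sum of column $j$ of $P$ within $\mathcal C$ in two ways.

For $i\in X$ we have $P_{ij}=P_{oj}$. For $i\in Y\setminus\{j\}$, inequality (6) for the pair $(o,i)$ gives $\psi(P_{oj},P_{ij})\le2\beta\sigma_i$. By (5), $P_{ij}\ge P_{oj}-\sqrt{2\beta\sigma_iP_{oj}}$. Cauchy–Schwarz, with $2\Sigma\le\kappa$ and $b\le1/q$, yields

$$\sum_{i\in\mathcal C\setminus\{j\}}P_{ij}\ge\pi-\sqrt{\beta\kappa\pi}.$$

On the other hand, $P_{ij}=2W_{ij}-P_{ji}$ and (8) give

$$\sum_{i\in\mathcal C\setminus\{j\}}P_{ij}=1+p_j+2\sum_{i\in\mathcal C\setminus\{j\}}S_{ij}\le1+a\kappa.$$

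Hence $\log\pi\le(\pi-1)/\sqrt\pi\le a\kappa+\sqrt{\beta\kappa}$. Since $\beta\alpha_j=\log\pi+\gamma$, part (c) and $q\le1/5$ give

$$\alpha_j\le a(a-1)q^2+q\sqrt{a-1}+q\le q^{2/3}\big(2+q^{1/3}+q^{2/3}\big)\le3q^{2/3}.\qquad∎$$

**Lemma 5 (A smaller normalizer exists).** *If a split class has $t\ge\max\{6q^{2/3},\,2\beta/N\}$, then $Z_{\min}<Z_o$ and*

$$Z_{\min}\le\frac{\beta(1-t)}t\,e^{\beta t+\gamma}\le\frac{e^{\beta+\gamma-1}}t.\tag{10}$$

*Proof.* Since $t<1$, the hypothesis forces $N\ge6$. So $\alpha_i\le t/2$ on $Y$ by Lemma 4(d). Let $j\in Y$ minimize $\sigma_j$, and write $\sigma=\sigma_j$.

Take the inner product of columns $o$ and $j$ of $HS=0$ with $x$. Using $\lambda_o=0$ and Lemma 4(b), we get

$$\sum_{\ell\notin\mathcal C}W_{o\ell}\,x^\top h_\ell=\kappa t-\sum_{i\in Y}\sigma_i(t+\alpha_i)\ge\Big(p_o+\frac\Sigma2\Big)t,\qquad\sum_{\ell\notin\mathcal C}W_{j\ell}\,x^\top h_\ell\le-a\sigma t.$$

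Let $T=\sum_{\ell\notin\mathcal C}|W_{o\ell}-W_{j\ell}|$. Subtracting, and using $|x^\top h_\ell|\le\sqrt t$ and $\Sigma\ge b\sigma$, gives $T\ge(p_o+N\sigma/2)\sqrt t$. As $N\sqrt t\ge2\beta$, this implies

$$T^2\ge2p_oN\sigma t\qquad\text{and}\qquad T\ge\beta\sigma.$$

Let $w=\sum_{\ell\notin\mathcal C}W_{o\ell}$. Cauchy–Schwarz, (5) and (9) give

$$T^2\le\beta(1-t)\sigma\,(w+T/2)\le\beta(1-t)\sigma w+T^2/2.$$

Combining the two bounds on $T^2$ yields $p_oNt\le\beta(1-t)w$. Also $W_{o\ell}=\frac12P_{o\ell}(1+Z_o/Z_\ell)$, so for any split class

$$w\le p_oZ_o/Z_{\min}.\tag{11}$$

Therefore $Z_{\min}\le\frac{\beta(1-t)}{Nt}Z_o\le Z_o/2$. To obtain (10), substitute $Z_o=(N-1)e^{\beta t+\gamma}$ and use $ue^{-u}\le1/e$ with $u=\beta(1-t)$. ∎

**Lemma 6 (Translation test).** *Let $H$ be second-order stationary. Let $I$ be a set of samples of one class with a common embedding $z$, where $\|z\|<1$. For every $i\in I$ and every unit vector $v\perp z$,*

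$$-\sum_{j\in I}S_{ij}\le\beta\sum_{\ell\notin I}W_{i\ell}(v^\top h_\ell)^2.$$

*Proof.* Take $\delta_i=v$ on $I$ and $\delta_i=0$ elsewhere. The only possibly nonzero entries of $\dot G$ are $\dot G_{i\ell}=\dot G_{\ell i}=v^\top h_\ell$, for $i\in I$ and $\ell\notin I$. Bound each variance in (4) by the second moment, and divide by $|I|$. ∎

**Proof of Lemma 1.** Suppose that some class is split. Write $m=n_{\min}$.

*Step 1: the first-order cases.* Lemma 4(a) gives $t<1$, which proves the unit-norm statement. By (7),

$$n-n_{\max}<2\beta(1-\sqrt t)e^{2\beta\sqrt t}\le e^{2\beta-1}.$$

So (C) fails, which proves the lemma under (C).

We always have $n-n_{\max}\ge m\ge2$, and $2\ge e^{2\beta-1}$ for $\beta\le0.8$. Moreover,

$$5\beta^3\ge e^{2\beta-1}\ \text{ on }[0.8,\,2.8],\qquad125\beta\ge e^{2\beta-1}\ \text{ on }[0.8,\,3.5].$$

By concavity of the logarithm, it suffices to check these at the endpoints. Since (C) fails, we have $\beta>2.8$ under (A) and $\beta>3.5$ under (B). From now on, $H$ is second-order stationary.

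*Step 2: every split class satisfies*

$$Z_{\min}<Z_o\qquad\text{and}\qquad Z_{\min}\le(m-1)e^\beta.\tag{12}$$

Under (A), we have $m-1\ge4.9\beta^3$, and (7) gives $\sqrt t\ge\log(5\beta^2)/(2\beta)$. Hence $t\ge3.3/\beta^2$, and so

$$t\ge\max\{6(m-1)^{-2/3},\,2\beta/m\}.$$

Under (A′), this last inequality follows directly from (7). In both cases Lemma 5 applies, with $\gamma\le1$ and $1/t\le m-1$. This gives (12).

Under (B), inequality (7) gives $t\ge5.8/\beta^2$. If $N<d/2$, apply Lemma 6 to $I=X$ and sum over $d-N$ orthonormal vectors orthogonal to the whole class. This gives $p_o\le\kappa\le2\beta w/d$. By (11),

$$Z_{\min}\le(2\beta/d)Z_o<Z_o\qquad\text{if }N<d/2.\tag{13}$$

Since $P_{oj}\ge q$ on $Y$, we have $Z_o\le(N-1)e^\beta$. So (13) proves (12) when $N-1\le d/(2\beta)$. Otherwise $N-1>5\beta^2>61$ and $\gamma\le0.06$, and there are three cases.

- If $t\ge0.4$, Lemma 5 applies and gives $Z_{\min}\le e^{\beta-0.94}/0.4\le e^\beta$.
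- If $t<0.4$ and $N<d/2$, then (13) gives $Z_{\min}\le\beta e^{0.4\beta+0.06}\le e^\beta$.
- If $t<0.4$ and $N\ge d/2\ge5\beta^3$, Lemma 5 applies. For $u=\beta(1-t)\ge0.6\beta$, the bound $u^3e^{-u}\le27e^{-3}$ gives $ue^{-u+\gamma}\le4/\beta^2\le t$. Then (10) gives $Z_{\min}\le e^\beta$.

*Step 3: the class with the smallest normalizer.* Choose $r$ with $Z_r=Z_{\min}$, and let $I$ be its class. By the first inequality in (12), $I$ is collapsed, say at $\mu$. By the second, $\|\mu\|<1$, since a collapsed unit-norm class has $Z_r>(m-1)e^\beta$.

Put $\Omega=|I|p_r$, and $\omega_\ell=|I|W_{r\ell}$ for $\ell\notin I$. Minimality of $Z_r$ gives $\sum_\ell\omega_\ell\le\Omega$. Stationarity and Lemma 6 give

$$\Omega\mu=\sum_{\ell\notin I}\omega_\ell h_\ell,\qquad\Omega\le\beta\sum_{\ell\notin I}\omega_\ell(v^\top h_\ell)^2\quad\text{for every unit }v\perp\mu.\tag{14}$$

Summing over $d-1$ orthonormal choices of $v$ gives $d-1\le\beta$. This contradicts (A′) and (B). It remains to treat (A), where we now know that $k-1\le\beta$.

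*Step 4: split classes are thin under (A).* Fix a split class. Keep the terms $\ell\in I$ in (9), sum over $j\in Y$, and use (5) and $2\Sigma\le\kappa\le\beta q$. This gives

$$\sum_{j\in Y}(\sqrt{\omega_j}-\sqrt{\omega_o})^2\le\frac{\beta\Sigma}4\le\frac{\beta^2q}8\le\eta:=\frac1{39\beta}<0.01.\tag{15}$$

Next we bound the Gram matrix $K=(g_i^\top g_j)_{i,j\in Y}$. By Lemma 4(d), $\beta\alpha_i\le1.05/\beta<\log(3/2)$. Hence $P_{oi}<3q/2$, and $P_{io}\ge2q-P_{oi}\ge q/2$.

For distinct $i,j\in Y$, let $s=\beta h_i^\top g_j=\beta(K_{ij}+\alpha_j)\ge\beta K_{ij}$. Then

$$\psi(P_{io},P_{ij})=P_{io}\,s(e^s-1)\ge\tfrac q2\beta^2(K_{ij})_+^2.$$

By (6), the left sides sum to at most $2\beta\Sigma\le\beta^2q$. Thus $\sum_{i\ne j}(K_{ij})_+^2\le2$. For a unit vector $u$, let $|u|$ be its entrywise absolute value. Since $K\succeq0$ and $K_{ii}\le1$,

$$u^\top Ku\le u^\top Ku+|u|^\top K|u|\le2+2\sum_{i\ne j}(K_{ij})_+|u_iu_j|\le2+2\sqrt2<5.$$

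Consequently,

$$\sum_{j\in Y}(v^\top g_j)^2\le5\qquad\text{for every unit }v.\tag{16}$$

*Step 5: $\Omega\ge0.09m$.* This is clear if $p_r\ge1/2$, so let $p_r<1/2$. The identity in (14) and $\sum_\ell\omega_\ell\le\Omega$ give some $\ell\notin I$ with $\mu^\top h_\ell\ge\|\mu\|^2$. Then $P_{r\ell}\ge(1-p_r)/(|I|-1)$, so $\omega_\ell\ge1/4$.

If the class of $\ell$ is collapsed, $\omega$ is constant on it. If it is split, (15) gives $\sqrt{\omega_i}\ge1/2-2\sqrt\eta\ge0.3$ throughout it. In either case, summing over this class proves the claim.

*Step 6: negative curvature.* Since $d\ge k$, there is a unit vector $v$ orthogonal to the $\omega$-weighted means of the $k-1$ classes other than $I$. By (14), $v\perp\mu$.

Collapsed classes contribute nothing to $\sum_\ell\omega_\ell(v^\top h_\ell)^2$. A split class $\mathcal C$ contributes a weighted variance, which is at most the weighted second moment about $v^\top x$. By (15) and (16), this is at most

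$$\sum_{j\in Y}\omega_j(v^\top g_j)^2\le10\,\omega_o+2\eta.$$

Let $\Omega_{\mathcal C}=\sum_{\ell\in\mathcal C}\omega_\ell$. Inequality (15) also gives $N\omega_o\le2\Omega_{\mathcal C}+2\eta$. So the contribution of $\mathcal C$ is at most $20\Omega_{\mathcal C}/m+3\eta$.

There are at most $k-1\le\beta$ split classes, so (14) yields

$$\Omega\le\frac{20\beta}m\,\Omega+3\beta^2\eta\le0.52\,\Omega+\frac\beta{13}.$$

Hence $\Omega\le\beta/6$. This contradicts $\Omega\ge0.09m\ge0.45\beta^3$. ∎

## Appendix B. Proof of Theorem 2

We begin with a Jensen bound of the kind used in [5]. Let $\bar H$ be obtained from $H$ by replacing each embedding with its class mean $\mu_c$. Then

$$\mathcal L_{\rm SC}(H)\ge\mathcal L_{\rm SC}(\bar H),\quad\text{with strict inequality if }H\ne\bar H.\tag{17}$$

To see this, average $G$ over all label-preserving permutations, which does not increase $F$. The cross-class entries become $\mu_c^\top\mu_{c'}$. The off-diagonal entries of class $c$ become a constant $s_c\le\|\mu_c\|^2$, and the inequality is strict if the class is split. The resulting loss is

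$$\frac1n\sum_cn_c\log\Big(n_c-1+\sum_{c'\ne c}n_{c'}e^{\beta(\mu_c^\top\mu_{c'}-s_c)}\Big),$$

which is strictly decreasing in each $s_c$. This proves (17).

The map $H\mapsto\bar H$ is continuous and preserves feasibility in (2). So it suffices to find a spurious local minimizer among collapsed configurations.

Place the large classes at $\mu_1,\dots,\mu_{d+1}$ and the remaining class at $h$. Let $D_j=1+\sum_{l\ne j}e^{\beta\mu_j^\top(\mu_l-\mu_j)}$. Uniformly on the feasible set,

$$n\mathcal L_{\rm SC}=n\log N+N\,A(\mu)+B(\mu,h)+O(1/N),$$

where

$$A=\sum_j\log D_j,\qquad B=\sum_j\frac{me^{\beta\mu_j^\top(h-\mu_j)}-1}{D_j}+m\log\sum_je^{\beta h^\top(\mu_j-h)}.$$

The average of $\mu_j^\top(\mu_l-\mu_j)$ over $j\ne l$ is

$$\frac{\|\sum_j\mu_j\|^2-(d+1)\sum_j\|\mu_j\|^2}{d(d+1)}\ge-\frac{d+1}d.$$

By Jensen's inequality and its equality case, $A$ is minimized exactly on the centered regular simplices with unit-norm vertices. On such a simplex all $D_j$ equal a constant $D\ge1$, and $B=\text{const}+m\,u(h)$, where

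$$u(h)=\log\Theta(h)-\beta\|h\|^2+\frac{e^{-\beta}}D\Theta(h),\qquad\Theta(h)=\sum_je^{\beta h^\top\mu_j}.$$

We have $\Theta(h)=(d+1)\big(1+\frac{\beta^2}{2d}\|h\|^2\big)+O(\|h\|^3)$. Since $\beta>2d$, the origin is a strict local minimizer of $u$. Also $\Theta(-\mu_1)\le(d+1)e^{\beta/d}$ and $\beta-\beta/d\ge d$, so

$$u(-\mu_1)\le\log(d+1)-d+(d+1)e^{-d}<u(0).$$

Thus $U(r)=\min_{\|h\|=r}u(h)$ satisfies $U(r_0)>U(0)>U(1)$ for some $r_0\in(0,1)$.

Let $\varphi_N(r)$ be the minimum of $n\mathcal L_{\rm SC}-n\log N-N\min A$ over collapsed configurations with $\|h\|=r$. By compactness, $\varphi_N(r)\to\text{const}+m\,U(r)$ for each $r$. Hence, for large $N$,

$$\varphi_N(r_0)>\varphi_N(0)>\varphi_N(1).$$

A minimizer subject to $\|h\|\le r_0$ therefore has $\|h\|<r_0$, so it is a local minimizer. It is not global. Indeed, after shrinking $r_0$ so that $U\ge U(0)$ on $[0,r_0]$, the same compactness argument shows that its normalized loss tends to $\text{const}+m\,U(0)$, which exceeds $\lim_N\varphi_N(1)$. ∎

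## Appendix C. Proof of Theorem 3

Assign $n_c/2$ coordinate axes to class $c$. Index the samples by $(s,i)\in\{\pm1\}\times[d]$, and set $h_{(s,i)}=se_i$.

Every normalizer equals $Z=2d-2+\varepsilon$, where $\varepsilon=e^{-\beta}$. Put $w=1/Z$ and $q_c=1/(n_c-1)$. On the sphere the multipliers may have either sign, and we take $\lambda=w\varepsilon-q_c$ on class $c$. Then $S_{(s,i),(s',j)}=\tilde S_{ij}$, where

$$\tilde S=w\mathbf 1\mathbf 1^\top-w(1-\varepsilon)I_d-\sum_cq_c\mathbf 1_c\mathbf 1_c^\top$$

and $\mathbf 1_c$ indicates the axes of class $c$. These entries do not depend on the signs, so $HS=0$. Thus $H$ is a critical point, and half its Riemannian Hessian is given by (4).

Every tangent direction has the form $\delta_{(s,i)}=\sum_{j\ne i}(U_{ij}+sV_{ij})e_j$, for matrices $U,V$ with zero diagonal. Let $R=\|U^\top\mathbf 1\|^2$. Since $q_cn_c/2\le2/3$,

$$\langle S,\Delta^\top\Delta\rangle=4\operatorname{tr}(U^\top\tilde SU)\ge4wR-4\big(w+\tfrac23\big)\|U\|^2.$$

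The matrix $\dot G$ vanishes on antipodal pairs. For $i\ne j$,

$$\dot G_{(s,i),(s',j)}=s'U_{ij}+sU_{ji}+ss'(V_{ij}+V_{ji}).$$

So the variances in (4) sum to $8w\|U\|^2+4w\|V+V^\top\|^2-8w^2R$. Replacing their coefficient $\beta$ by $\beta'=\min\{\beta,Z\}$ gives

$$\mathcal B(\Delta)\ge4w\big(\beta'-1-\tfrac23Z\big)\|U\|^2+2\beta'w\|V+V^\top\|^2.$$

The first coefficient is positive, because $d\ge4$ and $\beta\ge3d/2$. Hence $\mathcal B(\Delta)>0$ unless $U=0$ and $V$ is skew-symmetric. Those directions are exactly the tangent directions of the rotation orbit of $H$.

So $H$ is a strict local minimizer on a slice transverse to its orbit. Every nearby point is a rotation of a point of this slice, and the loss is rotation invariant. Therefore $H$ is a local minimizer.

All class means vanish, so (17) gives $\mathcal L_{\rm SC}(H)>\mathcal L_{\rm SC}(0)=\log(n-1)$. This is the loss of any constant unit-norm embedding. ∎
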